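# Weighted regret bounds revisited: a rearrangement perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds with increasing weights on past gradients have been proposed as a way to benefit from gradients that decrease over time. We determine how much any algorithm can gain from the order of the gradient sizes. When gradients are measured in the infinity norm, we prove a rearrangement inequality for the minimax regret: on every convex feasible set, the decreasing order is the easiest and the increasing order is the hardest, up to universal constants. For $T$ rounds in dimension $d$, the largest possible ratio between two orders is $\Theta(\log(2+\min\{T,\log d\}))$. On the feasible set that attains this ratio, a weighted data-dependent bound beats every permutation-invariant bound by a factor $\Omega(\log T)$. Finally, we show that the inequality fails for gradients measured in the $\ell_1$ norm, where the decreasing order can be harder by a factor $\Omega(\log T)$.

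## 1 Introduction

Adaptive gradient methods are often compared through data-dependent regret bounds. The best known is the $O(\sum_{i=1}^d\|g_{1:T,i}\|_2)$ bound of AdaGrad [2], which does not change when the gradients are permuted. Adam [3] gives more weight to recent gradients, but it can have linear regret [4, 5]. Zhong et al. [1] proposed Wada, whose weights grow linearly, together with the weighted bound

$$O\Big(\sum_{i=1}^d\Big(\sum_{t=1}^T t\,g_{t,i}^2\Big)^{1/4}\Big).\tag{1}$$

They suggested that (1) can improve on the bound of AdaGrad when the gradients decrease rapidly.

For this particular bound, the improvement is at most a constant factor (Section 3.3). The question behind it remains. Is a problem whose large gradients come first easier than a problem with the same gradient sizes in another order? If so, by how much?

We answer both questions for all algorithms and all feasible sets. Our contributions are as follows.

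- We prove that, for gradients bounded in the infinity norm as in [1], the decreasing and increasing orders are the two extremes of the minimax regret. The constants do not depend on the feasible set, the dimension or the horizon.
- We show that the order changes the minimax regret by a factor $O(\log(2+\min\{T,\log d\}))$, and we construct a matching example. In the example, a weighted bound is $O(1)$ on a sequence where any given permutation-invariant bound is $\Omega(\log T)$.
- We show that the advantage of decreasing gradients depends on the norm. For the $\ell_1$ norm it can be reversed, by the largest factor possible up to a constant.

Section 2 reviews related work and Section 3 states the problem. Section 4 presents the rearrangement inequality, Section 5 presents the examples, and Section 6 concludes. The proofs are in the appendixes.

## 2 Related work

In this section, we first recall what is known about prescribed gradient sizes. Then we name the sources of the tools that we use.

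Orabona and Pál [6] proved upper and lower regret bounds proportional to $(\sum_t\|g_t\|^2)^{1/2}$. For the infinity norm, the two bounds differ by a factor $O(\sqrt{\log d})$, which therefore limits the effect of the order. A routine dyadic grouping gives the limit $O(\log T)$ (Lemma 3). Neither argument shows that the order matters, or which order is easier. We are not aware of an earlier result on either point.

Minimax regret is governed by sequential Rademacher complexity [7] and is closely related to martingale type [8]. Lemma 1 is this known equivalence, proved by the relaxation method of [9]. We also use symmetrization by an independent copy as in [7], and the simulation of one round by a majority vote as in [10].

The closest work to our main example concerns the maximal variation of martingales of probability measures. Neyman [11] used the halving martingale that appears in our lower bound. Sandomirskiy [12] showed that an atom of mass $p$ has expected variation $O(p\min\{T,\sqrt{T\log(1/p)}\})$ in $T$ rounds. These results weight all rounds equally, and our estimate (6) is a time-weighted counterpart. The examples also use universal hashing [13] and Littlestone's trees [14].

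## 3 Preliminaries

In this section, we fix notation, define the minimax regret of a sequence of gradient sizes, and examine the bound (1).

### 3.1 Notations and assumptions

The feasible set $\mathcal F\subset\mathbb R^d$ is compact and convex, and $h(y)=\max_{x\in\mathcal F}\langle x,y\rangle$. The letters $c,C$ denote positive universal constants, which may change from line to line. A *sign* is a uniform random element of $\{-1,1\}$.

A *profile* is a sequence $a=(a_1,\dots,a_T)$ of nonnegative numbers. Its nonincreasing and nondecreasing rearrangements are $a^\downarrow$ and $a^\uparrow$.

### 3.2 Problem statement

In round $t$ the learner chooses $x_t\in\mathcal F$ and then observes a convex loss $f_t$, with subgradient $g_t$ at $x_t$. The regret is

$$R(T)=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal F}\sum_{t=1}^T f_t(x).$$

Let $V(a)$ be the minimax expected regret when the subgradients of $f_t$ have norm at most $a_t$ and the learner knows $\mathcal F$ and $a$. The norm is $\|\cdot\|_\infty$ unless stated otherwise. The worst case of any valid data-dependent bound over such losses is at least $V(a)$.

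### 3.3 The weighted bound of Wada

If $|g_{t,i}|\le G_\infty$, then

$$\|g_{1:T,i}\|_2^4\le 2\sum_t g_{t,i}^2\sum_{s\le t}g_{s,i}^2\le 2G_\infty^2\sum_t t\,g_{t,i}^2 .$$

So, for fixed $G_\infty$, the bound of AdaGrad is at most a constant times (1) on every sequence.

On the box $[-1,1]^d$, no other weighting helps either. For any prescribed magnitudes $|g_{t,i}|$, independent signs force expected regret at least $\frac12\sum_i\|g_{1:T,i}\|_2$, by Khintchine's inequality. Any larger benefit from the order must therefore come from the shape of $\mathcal F$.

## 4 A rearrangement inequality for regret

In this section, we identify the easiest and the hardest order. Then we bound the gap between them.

### 4.1 The extreme orders

**Theorem 1.** *For every feasible set $\mathcal F$ and every profile $a$,*

$$c\,V(a^\downarrow)\le V(a)\le C\,V(a^\uparrow).$$

The proof converts an adversary for one order into an adversary for another. The obstacle is that small gradients may depend on the outcomes of earlier large gradients, which we want to postpone.

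To remove this dependence, we split the contribution of the small gradients into two parts, coordinate by coordinate. The first part stays bounded, so it can be compressed into a few large rounds (Lemma 4). The second part is rarely nonzero. Its versions for all outcomes of the large rounds then seldom use the same coordinate at the same time, so they can be played together within the same infinity-norm budget (Lemma 5). We do this at all scales with summable losses.

### 4.2 The size of the gap

**Theorem 2.** *For every $\mathcal F\subset\mathbb R^d$, every profile $a$ of length $T$ and every permutation $a'$ of $a$,*

$$V(a')\le C\log\big(2+\min\{T,\log d\}\big)\,V(a).$$

In terms of the dimension, this lowers the factor $\sqrt{\log d}$ that follows from [6] to $\log\log d$.

## 5 Separating examples

In this section, we first show that Theorem 2 is tight and derive a weighted data-dependent bound. Then we turn to the $\ell_1$ norm.

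### 5.1 Decreasing gradients can be easier

**Theorem 3.** *Let $T\ge2$ and $a_t=t^{-3/4}$. There is a polytope $\mathcal F$ inside the probability simplex of $\mathbb R^d$, with $d\le2^{12T}$, such that*

$$V(a^\downarrow)\le C\qquad\text{and}\qquad V(a^\uparrow)\ge c\log T .$$

Apply Theorem 3 with horizon $\min\{T,\lfloor\frac1{12}\log_2d\rfloor\}$, when this is at least 2, and pad with zeros. Together with Theorem 2, this gives the following.

**Corollary 1.** *The supremum of $V(a')/V(a)$ over feasible sets in $\mathbb R^d$, profiles $a$ of length $T$ with $V(a)>0$, and permutations $a'$ of $a$ is $\Theta(\log(2+\min\{T,\log d\}))$.*

The gain does not require knowing the gradient sizes in advance.

**Corollary 2.** *On the polytope of Theorem 3, one learner guarantees*

$$R(T)\le C\max_{t\le T}t^{3/4}\|g_t\|_\infty\tag{2}$$

*for all loss sequences. Let $B(g_1,\dots,g_T)$ be any permutation-invariant bound on the expected regret of any learner for linear losses. Then there is a sequence with $\|g_t\|_\infty\le t^{-3/4}$ on which $B\ge c\log T$.*

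Thus increasing weights can give the kind of improvement sought in [1], and Theorem 2 limits how much the order can contribute to it.

### 5.2 The role of the norm

**Theorem 4.** *Measure gradients in the $\ell_1$ norm. For every $T\ge4$ there are a polytope and a profile $a$ of length $T$ such that*

$$V(a^\uparrow)\le C\qquad\text{and}\qquad V(a^\downarrow)\ge c\log T.$$

By Lemma 3, no norm allows a ratio larger than $O(\log T)$.

## 6 Conclusion

For gradients measured in the infinity norm, the decreasing order is the easiest on every feasible set, up to a universal constant. Its advantage can be unbounded, and its largest value is $\Theta(\log(2+\min\{T,\log d\}))$. The bound of Wada does not capture this advantage, while (2) does on a suitable polytope. Our results concern minimax regret as a function of the gradient norms. We have not optimized the constants, and the learners used in the proofs are not computationally efficient.

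## Appendixes

### A.1 Lemmas

We use the Azuma–Hoeffding inequalities. If a real martingale starts at $0$ and has steps bounded by constants $c_t$, with $\sigma^2=\sum c_t^2$, then

$$\mathbb Ee^{\lambda S_T}\le e^{\lambda^2\sigma^2/2},\qquad \mathbb P(\max_t|S_t|\ge x)\le2e^{-x^2/(2\sigma^2)}.$$

In particular,

$$\sigma^2\le1/4\quad\Longrightarrow\quad\mathbb Ee^{|S_T|}\le(\mathbb Ee^{2S_T}+\mathbb Ee^{-2S_T})^{1/2}\le2.\tag{3}$$

A *sign martingale with profile $a$* is a sum $M=\sum_t\epsilon_tz_t$ with independent signs $\epsilon_t$ and $\|z_t\|\le a_t$. Each $z_t$ is a function of $\epsilon_{<t}$ and of a *seed*, which is a random variable independent of the signs. Let $W(a)=\sup\mathbb Eh(M)$ over such martingales.

Conditioning on the seed shows that seedless martingales give the same supremum. The function $W$ is homogeneous, monotone in each entry, and unchanged by inserting zeros. It is also subadditive over any partition of the rounds, since $h$ is subadditive and the signs of the other rounds can be put in the seed.

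**Lemma 1.** *For every norm, $W(a)\le V(a)\le2W(a)$.*

*Proof.* The losses $f_t(x)=-\epsilon_t\langle z_t,x\rangle$ give every learner expected regret $\mathbb Eh(M)$.

For the upper bound, let $\Phi_t(y)=\sup\mathbb Eh(y+2\sum_{j>t}\epsilon_jz_j)$, the supremum being over sign martingales with profile $a_{>t}$. This function is convex and satisfies $\Phi_t(y')\le\Phi_t(y)+h(y'-y)$, so its subgradients lie in $\mathcal F$. With $y=-\sum_{j<t}g_j$, play $x_t\in\partial\Phi_t(y)$. Convexity gives

$$\langle g_t,x_t\rangle+\Phi_t(y-g_t)\le\frac{\Phi_t(y+2g_t)-\Phi_t(y)}2+\frac{\Phi_t(y-2g_t)+\Phi_t(y)}2\le\Phi_{t-1}(y).$$

Summing over $t$ bounds the linearized regret by $\Phi_0(0)=2W(a)$. ∎

Call $u\in[0,1]^m$ *$n$-admissible* if $\|u\|_2^2\ge n/32$. Below, $\zeta=(\zeta_0,\zeta_1,\dots,\zeta_m)$ denotes independent auxiliary variables, of which $\zeta_1,\dots,\zeta_m$ are signs.

**Lemma 2 (splitting).**

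*(a) If $\|u\|_2\ge\beta$, replacing a round of size $\beta$ by consecutive rounds of sizes $2u_1,\dots,2u_m$ does not decrease $W$.*

*(b) Let $u$ be $n$-admissible and $q\le n$. Independent signs $\epsilon_1,\dots,\epsilon_q$ can be generated from $\zeta$ so that the following holds. Every seedless sign martingale in these signs with profile $(1,\dots,1)$ equals $\mathbb E[Z\mid\epsilon]$, for some sign martingale $Z=\sum_j\zeta_jy_j$ with seed $\zeta_0$ and profile $C\sqrt{q/n}\,u$.*

*Proof.* (a) Let $S=\sum u_j\zeta_j$, and let $\epsilon$ be the sign of $S$, with $\epsilon=\zeta_1$ if $S=0$. Then $\mathbb E[S\mid\epsilon]=\epsilon\,\mathbb E|S|$. Since $\mathbb ES^4\le3\|u\|_2^4$, Hölder's inequality gives $\mathbb E|S|\ge\|u\|_2/2$. Replace the step $\epsilon z$ by $Sz/\mathbb E|S|$. The old martingale is the conditional expectation of the new one given the old signs, so Jensen's inequality applies.

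(b) Choose a uniform residue modulo 128. Keep only the steps in that residue class and multiply them by 128. Put the residue and the other signs in $\zeta_0$. At most $q'=\lceil q/128\rceil$ steps remain.

The sequence $u$ contains $q'$ disjoint consecutive groups, each of squared norm at least $n/(64q')$. This is clear if $q'=1$. Otherwise $q'\le n/64$, so the threshold is at least 1, and greedily formed groups have squared norm at most $n/(32q')$. Apply the construction in (a) to each remaining step, using its own group. The resulting signs are independent of the residue, so averaging over the residue recovers the original martingale. ∎

**Lemma 3.** *For every norm and every permutation $a'$ of $a$, $W(a')\le(1+\log_2T)W(a)$.*

*Proof.* Write $b=a^\downarrow$. The rounds with ranks in $[2^j,2^{j+1})$ contribute at most the value of $2^j$ rounds of size $b_{2^j}$. This is at most $W(a)$, because $a$ has $2^j$ entries of at least that size. ∎

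The next two lemmas are specific to the infinity norm. They use a tree of copies of a sequence $\omega=(\omega_1,\dots,\omega_N)$ of independent, finitely valued random variables.

A *schedule* $\nu$ is a finite set of *bits*, each attached to a time in $\{1,\dots,N\}$. Let $\nu[s,t]$ count the bits attached to times in $[s,t]$, and write $+$ for the disjoint union of schedules. A *node at time $t$* is an assignment $v$ of values $\pm1$ to the bits attached to times at most $t$.

The *$\nu$-tree* $\xi$ has an independent copy $\xi_{t,v}$ of $\omega_t$ for every time $t$ and every node $v$ at that time. An assignment $v$ determines a branch $\xi^v$ by restriction. A uniform assignment $\theta$ to all the bits, independent of $\xi$, is the *selector*. We identify $\omega$ with $\xi^\theta$. Two properties follow from the definition.

- **(P1)** Given $\theta$ and $\omega$, a branch whose first disagreement with $\theta$ is attached to time $s$ equals $\omega$ before $s$ and is a fresh sample from $s$ onward.
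- **(P2)** The *layers* $\xi_t=(\xi_{t,v})_v$ are independent. The $\mu$-tree over the layers of the $\nu$-tree is the $(\nu+\mu)$-tree.

**Lemma 4 (compression).** *Let $n$ be a power of two and $t_1<\dots<t_{n+1}\le N+1$. Let $Y=\sum_{j=1}^nD_j$, where $D_j\in\mathbb R^d$ is a function of $\omega_{<t_{j+1}}$. Suppose that, for all $j$ and $i$,*

$$\mathbb E[D_j\mid\omega_{<t_j}]=0,\qquad\mathbb E[e^{|D_{j,i}|}\mid\omega_{<t_j}]\le2,\qquad\|Y\|_\infty\le n.$$

*Let $\mu$ have one bit at each of $t_1,\dots,t_n$ and $n$ further bits at $t_1$. Let $u$ be $n$-admissible. Then the selector of the $\mu$-tree $\xi$ can be generated from variables $\zeta$ independent of $\xi$ so that $Y=\mathbb E[Z\mid\omega]$. Here $Z=\sum_j\zeta_jy_j$ is a sign martingale with profile $Cu$ and seed $(\xi_{<t_{n+1}},\zeta_0)$.*

*Proof.* We condition throughout on $\omega_{<t_1}$, which is common to all branches. Say that a function of $\omega$ has *cost* $\gamma$ if it has the stated representation with profile $\gamma u$.

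Costs add. To represent a sum, let $\zeta_0$ choose one summand with probability proportional to its cost, and divide its martingale by that probability. The choice is independent of $(\xi,\theta)$.

Suppose that $\theta_1,\dots,\theta_q$ are $q\le n$ of the selector signs. Suppose also that $w_l$ depends only on $\xi_{<t_{n+1}}$, on $\theta_1,\dots,\theta_{l-1}$ and on the unused selector signs, with $\|w_l\|_\infty\le C$. Put the unused signs in $\zeta_0$. By Lemma 2(b), $\mathbb E[\sum_l\theta_lw_l\mid\omega]$ then has cost $C\sqrt{q/n}$. We apply this in two cases.

*Bounded pieces.* Let $s_1<\dots<s_{q+1}$ be among the $t_j$. Let $X_l$ be a function of $\omega_{<s_{l+1}}$ with $\mathbb E[X_l\mid\omega_{<s_l}]=0$ and $\|X_l\|_\infty\le C$. Let $\theta_l$ be the sign of a bit at $s_l$, and let $v^\pm$ be the selector with this sign set to $\pm1$. Put $w_l=X_l(\xi^{v^+})-X_l(\xi^{v^-})$. By (P1), $\mathbb E[\theta_lw_l\mid\theta,\omega]=X_l(\omega)$. Hence $\sum_lX_l$ has cost $C\sqrt{q/n}$.

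*Rare pieces.* Let $X$ be a function of $\omega_{<t_{n+1}}$ with $\|X\|_\infty\le6q$ and $\pi_i=\mathbb P(X_i\ne0)\le2^{-q-1}$. Varying $q$ of the bits at $t_1$ gives independent copies $X^v$, for $v\in\{\pm1\}^q$. Define

$$\hat X^v_i=\frac{X_i^v\,\mathbf 1[X_i^{v'}=0\text{ for all }v'\ne v]}{(1-\pi_i)^{2^q-1}},\qquad w_l=\frac1q\sum_vv_l\hat X^v .$$

The denominator is at least $1/2$, and each coordinate of the sum has at most one nonzero term. So $\|w_l\|_\infty\le12$.

Write $\theta$ for the $q$ signs in use. Given the selector and $\omega$, the mean of $\hat X^\theta_i$ is $X_i$. The mean of every other $\hat X_i^v$ is $\mathbf 1[X_i=0]\,\mathbb EX_i/(1-\pi_i)$. Since $\sum_{v\ne\theta}\langle\theta,v\rangle=-q$, the centered vector

$$X_i^\circ=X_i-\mathbf 1[X_i=0]\,\frac{\mathbb EX_i}{1-\pi_i}$$

equals $\mathbb E[\sum_l\theta_lw_l\mid\omega]$. It therefore has cost $C\sqrt{q/n}$.

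*Decomposition of $Y$.* For a dyadic interval $I\subset\{1,\dots,n\}$, let $\mathbb E_I$ denote expectation given $\omega_{<t_{\min I}}$. We construct vectors $Q_I$, determined by the end of $I$, with $\mathbb E_IQ_I=0$ and $\mathbb E_Ie^{|Q_{I,i}|}\le2$.

Start with $Q_{\{j\}}=D_j$. If $I$ has halves $I'$ and $I''$, set

$$S=Q_{I'}+Q_{I''},\quad U_i=\operatorname{sign}(S_i)(|S_i|-3)_+,\quad Q_I=U-\mathbb E_IU,\quad X_I=S-Q_I.$$

Then $\mathbb E_Ie^{|S_i|}\le4$, so $\mathbb E_Ie^{|U_i|}\le1+4e^{-3}\le1.2$ and $\mathbb E_I|U_i|\le0.2$. It follows that $\mathbb E_Ie^{|Q_{I,i}|}\le1.2e^{0.2}\le2$. Moreover, $\mathbb E_IX_I=0$ and $\|X_I\|_\infty\le4$.

With $Q=Q_{\{1,\dots,n\}}$, we have $Y=Q+\sum_{|I|\ge2}X_I$ and $\|Q\|_\infty\le5n$. For each dyadic $q<n$, the terms with $|I|=n/q$ form a bounded piece with $q$ steps.

For $q=1,2,4,\dots,n$, let $X^{(q)}_i=Q_i\mathbf 1[3q<|Q_i|\le6q]$. This is a rare piece, because $2e^{-3q}\le2^{-q-1}$. The remainder $Q-\sum_q(X^{(q)})^\circ$ has mean zero and norm at most $3+\sum_q24qe^{-3q}$. It is a bounded piece with one step.

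The total cost is at most $C\sum_{q=1,2,4,\dots,n}\sqrt{q/n}\le C$. ∎

Now take $\omega=\epsilon$ to be a sequence of signs. Call a seedless sign martingale $\sum\epsilon_tz_t$ *$\nu$-sparse* if

$$\mathbb P(z_{t,i}\ne0\mid\epsilon_{<s})\le4^{-\nu[s,t]}\qquad\text{for all }i\text{ and }s\le t.$$

The condition is vacuous for the empty schedule. Taking $s=t$ shows that it forces $z_t=0$ whenever a bit is attached to $t$.

**Lemma 5 (lifting).** *Let $B$ be a set of $n\ell$ rounds. Cut it, in time order, into $n$ segments of $\ell$ rounds, with first rounds $t_1,\dots,t_n$. Let $M$ be $\nu$-sparse with profile $\mathbf 1_B$. Let $\nu'$ have at most $6n$ bits, including at least one at each $t_j$. Then*

$$M=\mathbb E[L\mid\epsilon]+H,$$

*where $H$ is $\nu'$-sparse with profile $\mathbf 1_B$, and $L=\sum_{t\in B}\Delta_t$ is a martingale in the layers of the $\nu$-tree with $\|\Delta_t\|_\infty\le4$ and $\|L\|_\infty\le124\,n\sqrt\ell$.*

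*Proof.* We treat each coordinate separately and omit its index. We define $\Delta_t$ in time order, with $\Delta_t=0$ outside $B$, and write $L_t=\sum_{s\le t}\Delta_s$.

Call a node $v$ at time $t$ *active* if $z_t(\xi^v_{<t})\ne0$. Let $O_t$ be the event $|L_{t-1}|\ge20\sqrt\ell\,\nu'[1,t]$. Let $G_t$ be the event that exactly one node is active and $O_t$ fails. Both events are determined by $\xi_{<t}$. Set

$$p_t(\epsilon_{<t})=\mathbb P(G_t\mid\epsilon_{<t}),\qquad\phi_t=\frac{z_t}{p_t}\mathbf 1[p_t\ge\tfrac14],\qquad\Delta_t=\mathbf 1_{G_t}\sum_v\xi_{t,v}\,\phi_t(\xi^v_{<t}).$$

Then $\Delta_t$ is a martingale difference bounded by 4. By induction,

$$|L_t|\le20\sqrt\ell\,\nu'[1,t]+4,\tag{4}$$

which gives the bound on $L$.

Given $(\theta,\epsilon,\xi_{<t})$, the sign $\xi_{t,v}$ of an unselected node has mean zero. Also, $\epsilon_{\ge t}$ is independent of $(\theta,\xi_{<t})$. Hence $\mathbb E[\Delta_t\mid\epsilon]=\epsilon_t\phi_tp_t$, and the remainder is

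$$H=\sum_t\epsilon_tz_t\mathbf 1[p_t<\tfrac14].$$

It remains to show that $H$ is $\nu'$-sparse. List the bits of $\nu$ attached up to time $t$ chronologically. There are $2^{l-1}$ nodes whose first disagreement with $\theta$ is at the $l$-th bit from the end. By (P1) and the sparsity of $M$, each is active with probability at most $4^{-l}$, given $\theta$ and $\epsilon$. So some unselected node is active with conditional probability at most $\sum_l2^{l-1}4^{-l}\le1/2$.

Consequently, $z_t\ne0$ and $p_t<1/4$ together imply $\mathbb P(O_t\mid\epsilon_{<t})>1/4$. By Markov's inequality,

$$\mathbb P(z_t\ne0,\ p_t<\tfrac14\mid\epsilon_{<s})\le4\,\mathbb P(O_t\mid\epsilon_{<s}).$$

Let $w=\nu'[s,t]$, which we may assume is at least 1. By (4), $O_t$ implies $|L_{t-1}-L_{s-1}|\ge16w\sqrt\ell$. The interval $[s,t)$ contains at most $(w+1)\ell\le2w\ell$ rounds of $B$. Azuma's inequality, applied given $(\theta,\xi_{<s})$, bounds the probability of $O_t$ by $2e^{-4w}$. Finally, $8e^{-4w}\le4^{-w}$. ∎

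### A.2 Proof of Theorem 1

By Lemma 1 it suffices to prove $W(\text{source})\le CW(\text{target})$ in two cases:

- **Case I:** the source is $a$ and the target is $a^\uparrow$.
- **Case II:** the source is $a^\downarrow$ and the target is $a$.

Discard zero entries and write $b=a^\downarrow$, with $b_l=0$ for $l>T$. In monotone profiles, we break ties so that the ranks are monotone in time.

**Step 1: scales.** Let $\tau_j=\sum_{l\ge j}2^lb_{2^l}^2$. Set $j_1=0$. While $\tau_{j_k}>0$, let $j_{k+1}$ be the least $j$ with $\tau_j\le\tau_{j_k}/2$. Let $K$ be the last index with $\tau_{j_K}>0$, and put $j_{K+2}=j_{K+1}$. For $k\le K$ define

$$\sigma_k^2=\tau_{j_k},\qquad n_k=2^{j_{k+1}+1},\qquad\beta_k=\sigma_k/\sqrt{n_k}.$$

Then $\sigma_{k+1}^2\le\sigma_k^2/2$ and $n_{k+1}\ge2n_k$.

**Step 2: the source.** Consider the source rounds with ranks in $[2^{j_k},2^{j_{k+1}})$. There are at most $n_k/2$ of them, and their squared sizes sum to at most $\sigma_k^2$. By Lemma 2(a), we may replace each such round, of size $x$, by $\lceil x^2/(2\beta_k^2)\rceil$ rounds of size $2\sqrt2\beta_k$. This produces at most $n_k$ rounds. Insert further rounds next to one of them to obtain a set $B_k$ of exactly $n_k$ rounds.

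It now suffices to bound $\mathbb Eh(M)$ for

$$M=\sum_{j=1}^K\beta_jM_j,\qquad M_j=\sum_{t\in B_j}\epsilon_tz_t(\epsilon_{<t}),\qquad\|z_t\|_\infty\le1.$$

In Case I the sets $B_j$ may interleave. In Case II they are consecutive intervals, in the order $B_1,\dots,B_K$.

**Step 3: the target.** Let $A_k$ consist of the target rounds whose ranks lie in $(2^{j-1},2^j]$ for some $j$ with $j_{k+1}-1\le j<j_{k+2}$. Give such a round the number $b_{2^j}/(2\beta_k)$. Let $u^k$ list these numbers in the order of the target. Then $\beta_ku^k$ is entrywise at most the target profile on $A_k$.

With $j^*=j_{k+1}-1$, we have $b_{2^j}^2\le2^{-j^*}\tau_{j^*}\le4\beta_k^2$ for $j\ge j^*$. Also,

$$\|u^k\|_2^2\ge\frac{\tau_{j^*}-\tau_{j_{k+2}}}{8\beta_k^2}\ge\frac{\sigma_k^2/2-\sigma_k^2/4}{8\beta_k^2}=\frac{n_k}{32}.$$

So $u^k$ is $n_k$-admissible. Every rank in $A_{k+2}$ exceeds every rank in $A_k$.

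**Step 4: decomposition.** For $k\le j$, cut $B_j$ into $n_k$ segments of $n_j/n_k$ rounds. Let $\mu_{j,k}$ be the schedule of Lemma 4 for the first rounds of these segments, with final endpoint $1+\max B_j$. It has $2n_k$ bits. Define

$$\nu_{j,k}=\sum_{l=1}^{k-1}\mu_{j-k+l,\,l}\quad(k\le j),\qquad\nu_{j,j+1}=\emptyset.$$

The martingale $M_j$ is $\nu_{j,1}$-sparse, since $\nu_{j,1}$ is empty. For $k=1,\dots,j$ in turn, apply Lemma 5 to the current remainder, with

$$n=n_k,\qquad\nu=\nu_{j,k},\qquad\nu'=\mu_{j,k}+\nu_{j,k+1}.$$

The schedule $\nu'$ has at most $6n_k$ bits. The new remainder is $\nu_{j,k+1}$-sparse, as the next application requires. The last remainder is zero, because $\mu_{j,j}$ has a bit at every round of $B_j$. Hence

$$M=\sum_{r=0}^{K-1}Y_r,\qquad Y_r=\sum_{k=1}^{K-r}\beta_{k+r}\,\mathbb E[L_{k+r,k}\mid\epsilon],\tag{5}$$

where $L_{j,k}$ is defined on the $\nu_{j,k}$-tree. By Lemma 5 and (3), $L_{j,k}/(124\sqrt{n_j/n_k})$ satisfies the hypotheses of Lemma 4, with the layers of that tree in the role of $\omega$.

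**Step 5: reordering.** Fix $r$. Let $\xi$ be the tree with schedule $\sum_{k\le K-r}\mu_{k+r,k}$. Generate the selector $\theta^k$ of $\mu_{k+r,k}$ from variables $\zeta^k$ as in Lemma 4, with $\xi,\zeta^1,\zeta^2,\dots$ independent.

Let $\xi^{(k)}$ be the subtree obtained by fixing $\theta^k,\theta^{k+1},\dots$. Thus $\xi^{(1)}=\epsilon$ and $\xi^{(K-r+1)}=\xi$. By (P2), $\xi^{(k)}$ is a $\nu_{k+r,k}$-tree, and $\xi^{(k+1)}$ is the $\mu_{k+r,k}$-tree over its layers.

Lemma 4 gives a sign martingale $Z_k$ in the signs of $\zeta^k$ such that $\mathbb E[Z_k\mid\xi^{(k)}]=\beta_{k+r}L_{k+r,k}$. Its profile is

$$C\beta_{k+r}\sqrt{n_{k+r}/n_k}\;u^k=C\frac{\sigma_{k+r}}{\sigma_k}\beta_ku^k\le C2^{-r/2}\beta_ku^k.$$

The path $\epsilon$ is determined by $\xi^{(k)}$ and $\theta^{<k}$, and $\theta^{<k}$ is independent of $(Z_k,\xi^{(k)})$. Therefore $Y_r=\mathbb E[\sum_kZ_k\mid\epsilon]$. By Jensen's inequality and subadditivity,

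$$\mathbb Eh(Y_r)\le\mathbb Eh\Big(\sum_{k\text{ odd}}Z_k\Big)+\mathbb Eh\Big(\sum_{k\text{ even}}Z_k\Big).$$

Consider either sum, and place the steps of $Z_k$ on the target rounds $A_k$. These sets are disjoint for indices of equal parity. Put $\xi$, all the $\zeta^k_0$, and the signs of the other parity in the seed. The coefficients of $Z_k$ then depend only on the seed, on its own earlier signs, and on the $\zeta^{k'}$ with $k'>k$.

In Case I, $A_{k'}$ precedes $A_k$ whenever $k'\ge k+2$. So the sum is a sign martingale in the order of the target.

In Case II, $Z_k$ uses the layers of $\xi^{(k+1)}$ only up to the end of $B_{k+r}$. For $k'>k$, all bits of $\mu_{k'+r,k'}$ are attached later. So $Z_k$ does not depend on $\zeta^{k'}$, and the sum is a sign martingale however the sets $A_k$ interleave.

In both cases, $\mathbb Eh(Y_r)\le C2^{-r/2}W(\text{target})$. Summing over $r$ in (5) completes the proof. ∎

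### A.3 Proof of Theorem 2

Discard zero entries, write $b=a^\downarrow$, and translate $\mathcal F$ so that it contains $0$. Let $n\ge1$ be the least power of two with $n\ge\ln(2d)$. If $T\le n$, Lemmas 1 and 3 suffice.

Otherwise, Lemma 3 shows that the $n$ largest rounds of $a'$ contribute at most $(1+\log_2n)W(a)$. It remains to prove $\mathbb Eh(M)\le CW(a)$ for a seedless $M$ with profile $(\min\{a'_t,b_n\})_t$.

Let $\bar a_t=\min\{a_t,b_n\}$, $\sigma=\|\bar a\|_2$ and $\beta=\sigma/\sqrt n$. Then $\beta\ge b_n$, so $\bar a/\beta$ is $n$-admissible. Cut the rounds of $M$ greedily into $n$ intervals, in each of which the squared sizes sum to at most $2\beta^2$. Pad with zero rounds if necessary.

Let $M'$ be $M$ with each coordinate stopped when its absolute value reaches $2n\beta$. Then $\|M'\|_\infty\le3n\beta$. By (3), Lemma 4 applies to $M'/(4\beta)$ with $u=\bar a/\beta$. Jensen's inequality gives $\mathbb Eh(M')\le CW(\bar a)$.

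Each coordinate is stopped with probability at most $2e^{-2n}$. Given that it is stopped, the rest of that coordinate has mean absolute value at most $\sigma$. Hence

$$\mathbb E\|M-M'\|_\infty\le2de^{-2n}\sigma\le\sigma.$$

Write $W(1)$ for the value of one round of size 1. Since $h\ge0$, we have $h(y)\le2\|y\|_\infty W(1)$. Lemma 2(a) gives $\sigma W(1)\le2W(\bar a)$. Thus $\mathbb Eh(M-M')\le4W(\bar a)$. Since $W(\bar a)\le W(a)$, the theorem follows. ∎

### A.4 Proofs of Theorem 3 and Corollary 2

**The polytope.** Let $n$ be the power of two in $[3T,6T)$. Let $\Omega$ be the field with $2^n$ elements, identified linearly with $\{0,1\}^n$. For a *level* $m\in\{1,2,4,\dots,n\}$ and $\kappa\in\Omega$, let $H_{m,\kappa}(\omega)$ be the first $m$ bits of $\kappa\omega$. For uniform $\kappa$, two distinct points have the same image with probability $2^{-m}$.

Define a linear map $S$ on $\mathbb R^\Omega$ by

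$$(Sp)_{m,\kappa,y}=m^{-1/4}\,2^{-n}\sum_{\omega:\,H_{m,\kappa}(\omega)=y}p(\omega),\qquad y\in\{0,1\}^m.$$

Let $\mathcal F$ be the image of the probability vectors on $\Omega$. The dimension is at most $2^{2n+1}\le2^{12T}$. All points of $\mathcal F$ are nonnegative and have coordinate sum $\sum_mm^{-1/4}\in[1,7]$. Dividing by this number places $\mathcal F$ in the simplex and changes only the constants.

We have $\|Su\|_1=\sum_mm^{-1/4}N_m(u)$, where $N_m$ is the seminorm

$$N_m(u)=\mathbb E_\kappa\sum_y\Big|\sum_{H_{m,\kappa}(\omega)=y}u(\omega)\Big|.$$

Clearly $N_m(u)\le\|u\|_1$. The Cauchy–Schwarz inequality and the collision probability give

$$N_m(u)^2\le2^m\|u\|_2^2+\Big(\sum_\omega u(\omega)\Big)^2.$$

Let $p_T$ be a probability vector depending on the signs, and write $p_t=\mathbb E[p_T\mid\epsilon_{\le t}]=p_{t-1}+\epsilon_tu_t$. Then $\mathbb E\langle Sp_T,\sum\epsilon_tz_t\rangle=\sum_t\mathbb E\langle Su_t,z_t\rangle$. Maximizing over $p_T$ and the $z_t$ gives, for every profile,

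$$W(a)=\sup_{p_T}\sum_ta_t\,\mathbb E\|Su_t\|_1 .$$

**Increasing order.** Let $p_0$ be uniform on $2^T$ points, and let each sign select one half of the current support. With $s=T+1-t$, the vector $u_t$ has $2^s$ nonzero entries, each equal to $\pm2^{-s}$.

Take the level $m\in[3s,6s)$. A given support point collides with another with probability at most $2^{s-m}\le1/4$. So $N_m(u_t)\ge3/4$, and

$$W(a^\uparrow)\ge\frac34\sum_{s=1}^Ts^{-3/4}(6s)^{-1/4}\ge c\log T.$$

**Decreasing order.** Consider any $p_T$. We have $|u_t|\le p_{t-1}$ entrywise and $\sum_\omega u_t(\omega)=0$. At level $m$, split $u_t=u_t'+u_t''$, where $u_t'$ keeps the entries with $p_{t-1}(\omega)>4^{-m}$. The two bounds on $N_m$ give

$$N_m(u_t)\le2\|u_t'\|_1+2^{m/2}\|u_t''\|_2.$$

For the second term, let $\psi(0)=\psi'(0)=0$ and $\psi''=\mathbf 1_{[0,\,2\cdot4^{-m}]}$. In round $t$, the expectation of $\sum_\omega\psi(p_t(\omega))$ grows by at least $\frac12\mathbb E\|u_t''\|_2^2$. This sum always lies in $[0,2\cdot4^{-m}]$, so $\sum_t\mathbb E\|u_t''\|_2^2\le4^{1-m}$. By Cauchy–Schwarz, the second terms contribute at most $2\|a\|_2\sum_m2^{-m/2}\le C$ to $W(a^\downarrow)$.

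For the first term, let $\lambda(p)=\ln(e/p)$. If $p>4^{-m}$, then $m\ge\lambda(p)/3$. The weights $m^{-1/4}$ of these levels therefore sum to at most $C\lambda(p)^{-1/4}$. It remains to prove

$$\sum_tt^{-3/4}\,\mathbb E\sum_\omega|u_t(\omega)|\,\lambda(p_{t-1}(\omega))^{-1/4}\le C,\tag{6}$$

where entries with $p_{t-1}(\omega)=0$ contribute nothing.

Let $\varphi(x)=1/(1+e^{-x/4})$, and define

$$U(t,p)=p\,\varphi\big(\ln t-\ln\lambda(p)\big),\qquad U(t,0)=0.$$

We have $\varphi'(x)\ge e^{-|x|/4}/16$ and $|\varphi''|\le\varphi'$. With $\rho=\min\{t/\lambda,\lambda/t\}^{1/4}$, differentiation gives

$$\partial_tU=\frac{p\varphi'}t\ge\frac{\rho p}{16t},\qquad\partial_p^2U=\frac{\varphi'}{p\lambda}+\frac{\varphi'+\varphi''}{p\lambda^2}\ge\frac{\rho}{16p\lambda}.$$

Suppose that $t\ge1$, $p>0$ and $p\pm u\in[0,1]$. By convexity, the symmetric second difference of $U$ with increment $u$ is at least the one with increment $u/2$. On $[t,t+1]\times[p-|u|/2,\,p+|u|/2]$, each of $t$, $p$ and $\lambda$ stays within a factor two of its value at $(t,p)$. Hence

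$$\frac{U(t+1,p+u)+U(t+1,p-u)}2-U(t,p)\ge c\rho\Big(\frac pt+\frac{u^2}{p\lambda}\Big)\ge c\,|u|\,t^{-3/4}\lambda^{-1/4}.$$

The last step uses $|u|\le p$ when $t\le\lambda$, and the arithmetic–geometric mean inequality when $t>\lambda$.

Now sum over $\omega$ and $t$ and take expectations. The left side telescopes, and $0\le U(t,p)\le p$. This proves (6), and Lemma 1 gives Theorem 3. ∎

**Proof of Corollary 2.** Start with $\Lambda=0$ and run the learner of Lemma 1 for the profile $(\Lambda t^{-3/4})_t$. When round $t$ violates this profile, set $\Lambda=2t^{3/4}\|g_t\|_\infty$ and restart, feeding zero losses for rounds $1,\dots,t$.

By Theorem 3, each phase has linearized regret at most $C\Lambda$. A violating round costs at most $2\|g_t\|_\infty$, which is at most the new $\Lambda$. Since $\Lambda$ at least doubles at each restart, summing over the phases gives (2).

For the second claim, the random linear losses in Lemma 1 do not depend on the learner. So some sequence obeying $a^\uparrow$ has $B\ge c\log T$. Its reversal obeys $a^\downarrow$ and has the same value of $B$. ∎

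### A.5 Proof of Theorem 4

Padding with zeros, we may assume that $T=\sum_{j=K+1}^{2K}2^j$ for some $K\ge1$. The indices $j,k$ range over $K+1,\dots,2K$. *Phase $j$* of the profile has $2^j$ rounds of size $2^{-3j/4}$.

The coordinates are the strings $v$ over $\{\pm1\}$ of length less than $T$. Cut the possible lengths into consecutive *bands*, where band $k$ contains $2^k$ lengths and smaller $k$ comes first. For $\omega\in\{\pm1\}^T$, set $x_\omega(v)=2^{-k/4}\omega_{|v|+1}$ if $v$ is a prefix of $\omega$ in band $k$, and $x_\omega(v)=0$ otherwise. Let $\mathcal F$ be the convex hull of the $x_\omega$, and let $e_v$ denote the coordinate vectors.

**Decreasing order.** Take $z_t=a^\downarrow_te_{\epsilon_{<t}}$ and $\omega=\epsilon$. Each phase contributes 1 to $\langle x_\omega,M\rangle$, so $W(a^\downarrow)\ge K\ge c\log T$.

**Increasing order.** The phases now run with $j$ decreasing. Since $\mathbb Eh(M)$ is convex in the coefficients, we may assume that $z_t=\pm a_t^\uparrow e_{v_t}$. We say that round $t$ *queries* $v_t$.

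Let $Y_{j,k}(\omega)$ be the contribution to $\langle x_\omega,M\rangle$ of the queries that phase $j$ makes in band $k$. It is a martingale with $2^j$ steps bounded by $2^{-3j/4-k/4}$, and it depends on at most the first $2^{k+1}$ entries of $\omega$. We claim that, outside an event of probability at most $K^2e^{-2^K}$,

$$Y_{j,k}(\omega)\le3\cdot2^{-|j-k|/4}\qquad\text{for all }j,k,\omega.\tag{7}$$

For $j\le k$ this follows by adding the step sizes. For $j>k$, Azuma's inequality bounds the failure probability for one $\omega$ by $2e^{-4.5\cdot2^k}$, and there are at most $2^{2^{k+1}}$ cases. Since $h(M)\le T$, the exceptional event contributes at most $C$ to $\mathbb Eh(M)$.

Fix $\omega$. Let $k_j$ be the deepest band in which a prefix of $\omega$ has been queried by the end of phase $j$. Set $k_j=K$ if there is none, and set $k_{2K+1}=K$. Then $k_j\ge k_{j+1}$, and $Y_{j,k}(\omega)=0$ for $k>k_j$.

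The pairs $(j,k)$ with $k_{j+1}\le k\le k_j$ have distinct values of $k-j$. By (7), their total contribution is at most $3\sum_{r\in\mathbb Z}2^{-|r|/4}\le C$.

The remaining contribution of phase $j$ is $\sum_{k<k_{j+1}}Y_{j,k}(\omega)$. If this sum is nonempty, it depends on $\omega$ only through a prefix in band $k_{j+1}$ that was queried before phase $j$. There are at most $T$ previously queried strings, and they are fixed when the phase starts. For each of them, the sum is a martingale with $2^j$ steps bounded by $2^{-3j/4}$. By the exponential moment bound, the expected maximum of these sums and $0$ is at most $2^{-j/4}\sqrt{2\ln(T+1)}$.

Summing over $j$ gives at most $C2^{-K/4}\sqrt K\le C$. Hence $W(a^\uparrow)\le C$, and Lemma 1 completes the proof. ∎
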